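# Shannon Capacity and the Optimal Size of Noisy Quantum Neural Networks for Expectation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonon, Jacquier and Mordarski bounded the error of noisy quantum neural networks (QNNs) for expectation functions $f(x)=\mathbb E[\Phi(x+L)]$, with constants that depend on the dimension $d$. We determine how the size of such networks must grow with $d$, in the worst case over payoffs bounded by one and over input distributions on a cube. Whenever $L$ has a density, we bound the error from both sides by the optimal decoding probability of the channel $x\mapsto x+L$. For independent, identically distributed assets in a class of Lévy models including Black–Scholes and Variance Gamma, the least number of qubits with which their architecture reaches a fixed accuracy $\varepsilon\in(0,1)$ is $(dC+\sqrt{dV}\,\mathcal N^{-1}(1-\varepsilon))/\log2+o(\sqrt d)$. Here $C$ and $V$ are the capacity and dispersion of the one-asset channel, and $\mathcal N$ is the Gaussian distribution function. The same threshold governs the number of shots under depolarising noise and the number of gates of general data re-uploading circuits. Our upper bound also lowers their constant for the Black–Scholes Put from $0.628$ to $0.254$ on the spot range of their experiments.

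## 1. Introduction

Gonon and Jacquier [8] constructed a QNN with $n$ accuracy blocks on $\lceil\log_2(4n)\rceil$ qubits whose error is at most $L^1[\widehat f]/\sqrt n$ in $L^2(\mu)$, for every probability measure $\mu$. Gonon, Jacquier and Mordarski [9] extended this to noisy hardware and to option prices. The rate is free of the dimension. The constant is not: in a Lévy model, their explicit bound is the $L^1$-norm of the payoff times the $d$-th power of a volatility factor. It is infinite for a plain Put or Call, and it is unclear how much of its growth is due to the proof. We therefore ask:

<p align="center"><i>How many qubits and shots does each additional asset cost?</i></p>

Earlier results do not settle this. Polynomial bounds in $d$ are known for deep classical networks when the payoff has a suitable structure [4, 10]. They are also known for random features when the diffusion is large and the payoff has a polynomially bounded $L^1$-norm [7]. Lower bounds are known for cosine networks on spectral Barron classes [20], for quantum circuits on Lipschitz functions [24], and for shallow networks on specially designed targets [5]. These do not account for smoothing by a prescribed $L$. To our knowledge, the exponential growth rate for expectation functions has not been identified, even in the Black–Scholes model.

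**Contributions.**

1. *A local Fourier estimate* (Section 2). We replace the constant of [9] by a weighted $L^2$-norm of the payoff. No truncation of Puts or Calls is needed in the Black–Scholes model.
2. *Comparison with channel coding* (Theorem 3.4). For any $L$ with a density, the worst-case error over bounded payoffs lies between two expressions in the optimal decoding probability of $x\mapsto x+L$.
3. *Sharp thresholds* (Theorem 4.4 and Corollary 4.5). For i.i.d. assets satisfying Assumption 4.1, we find the optimal numbers of qubits, shots and gates to second order in $d$.
4. *Hard basket payoffs* (Theorem 5.2). For i.i.d. Black–Scholes assets, the first-order threshold is attained by monotone digital options. For the number of shots, it is approached by payoffs of polynomial size.

**Scope and limitations.** As in [8, 9], the guarantee is required for every $\mu$. Our lower bounds use finitely supported measures. They therefore apply to the uniform error, but not to a prescribed $\mu$ such as Lebesgue measure. The bounds on qubits and shots concern the architecture and the sample-mean estimator of [9]. The bound on gates concerns all circuits of Definition 3.1.

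**Outline.** Section 2 proves the Fourier estimate and Section 3 the comparison with channel coding. Section 4 treats Lévy models, and Section 5 basket payoffs.

**Main result at a glance.** Let $N$ be the number of shots and $\bar\alpha$ the factor by which noise contracts the output. For $d$ i.i.d. assets satisfying Assumption 4.1, the worst-case error $\mathcal E^*$ over payoffs bounded by one and over input distributions on a fixed cube satisfies
$$
\mathcal E^*=\mathcal N\left(\frac{dC-\log\min\{n,\bar\alpha^2N\}}{\sqrt{dV}}\right)+o(1),\qquad d\to\infty .
$$
With the Black–Scholes parameters and spot range of [9], this amounts to about half a qubit per asset.

## 2. Quantum approximations on a bounded domain

### 2.1. Notations and background

Logarithms are natural and $\widehat f(\xi)=\int e^{-2\pi\mathrm i x\cdot\xi}f(x)\,dx$. Let $L$ be an $\mathbb R^d$-valued random variable with density $g$. For a measurable payoff $\Phi:\mathbb R^d\to\mathbb R$, write
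$$
g_x(y):=g(y-x),\qquad f_\Phi(x):=\mathbb E[\Phi(x+L)]=\int\Phi(y)g_x(y)\,dy .
$$
The log-spot $x$ ranges over a cube of side $\ell>0$, which we translate to $\mathcal D:=[0,\ell]^d$.

Let $n$ be a power of two. The QNN of [8] acts on $\mathfrak n=\log_2(4n)$ qubits, and its noiseless output is [8, Proposition VI.1]
$$
f^R_{n,\theta}(x)=\frac Rn\sum_{k=1}^n\cos(\gamma_k)\cos(b_k+a_k\cdot x),\qquad\theta=(a_k,b_k,\gamma_k)_{k\le n}.
$$
Under depolarising noise and readout error, one shot returns $\pm R$ with mean $h(x)=\bar\alpha f^R_{n,\theta}(x)$, where $\bar\alpha$ does not depend on $\theta$ or $x$ [9, Section 3.7]. We assume $\bar\alpha\in(0,1]$. The rescaling layer of [9] is absorbed into $R$. The average of $N$ independent shots estimates $f$ with root-mean-square error
$$
\operatorname{err}_\mu(f;R,\theta):=\left(\|f-h\|_{L^2(\mu)}^2+\frac{R^2-\|h\|^2_{L^2(\mu)}}{N}\right)^{1/2}.\tag{1}
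$$
We allow $N=\infty$. With $\mu$ ranging over probability measures on $\mathcal D$, define
$$
\mathcal E(f):=\sup_\mu\inf_{R\ge0,\,\theta}\operatorname{err}_\mu(f;R,\theta),\qquad
\mathcal E^*:=\sup_{|\Phi|\le1}\mathcal E(f_\Phi),\qquad
m:=\min\{n,\bar\alpha^2N\}.
$$

The next lemma is the Maurey sampling argument used in [2, 8], with the noise-aware choice of $R$ from [9].

**Lemma 2.1.** *Let $u(x)=\int e^{2\pi\mathrm i\xi\cdot x}v(\xi)\,d\xi$ be real-valued, with $v\in L^1(\mathbb R^d)$, and let $|f-u|\le\delta$ on $\mathcal D$. Then*
$$
\mathcal E(f)\le\delta+\|v\|_{L^1}\left(\frac1n+\frac1{\bar\alpha^2N}\right)^{1/2}.
$$

*Proof.* We may assume $B:=\|v\|_{L^1}>0$. Draw $\xi_1,\dots,\xi_n$ independently with density $|v|/B$. Set $a_k=2\pi\xi_k$, $b_k=\arg v(\xi_k)$, $\gamma_k=0$ and $R=B/\bar\alpha$. Then $h(x)$ has mean $u(x)$ and variance at most $B^2/n$. For each $\mu$, some realisation thus satisfies $\|f-h\|_{L^2(\mu)}\le\delta+B/\sqrt n$. Insert this in (1) and apply the triangle inequality in $\mathbb R^2$. ∎

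### 2.2. A local constant for expectation functions

A convolution of two $L^2$ functions has an integrable Fourier transform [17]. The following proposition applies this fact to each level set of $g$, with a different cut-off of the payoff at each level.

**Proposition 2.2.** *Let $q:\mathbb R^d\to[0,\infty)$ be measurable with $\int\Phi^2q<\infty$. Then there exists $v$ with $\|v\|_{L^1}\le(\int\Phi^2q)^{1/2}$ such that, for all $x\in\mathbb R^d$,*
$$
u(x):=\int\Phi(y)\min\{g_x(y),q(y)\}\,dy=\int e^{2\pi\mathrm i\xi\cdot x}v(\xi)\,d\xi .
$$

*Proof.* On $(0,\infty)\times\mathbb R^d$, define
$$
F(t,y):=\Phi(y)\mathbf 1_{\{q(y)>t\}},\qquad\chi(t,y):=\mathbf 1_{\{g(y)>t\}}.
$$
Then $\|F\|_{L^2}^2=\int\Phi^2q$ and $\|\chi\|_{L^2}^2=\int g=1$. Since $\min\{a,b\}=\int_0^\infty\mathbf 1_{\{a>t\}}\mathbf 1_{\{b>t\}}\,dt$ for $a,b\ge0$,
$$
u(x)=\int_0^\infty\!\!\int F(t,y)\chi(t,y-x)\,dy\,dt .
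$$
This integral converges absolutely by Cauchy–Schwarz. Plancherel's identity in $y$ gives the claimed representation with
$$
v(\xi):=\int_0^\infty\widehat F(t,\xi)\,\overline{\widehat\chi(t,\xi)}\,dt .
$$
Cauchy–Schwarz and Plancherel yield $\|v\|_{L^1}\le\|F\|_{L^2}\|\chi\|_{L^2}$. ∎

**Corollary 2.3.** *If $\int\Phi^2q<\infty$ and $g_x\le q$ almost everywhere for each $x\in\mathcal D$, then*
$$
\mathcal E(f_\Phi)\le B\left(\frac1n+\frac1{\bar\alpha^2N}\right)^{1/2},\qquad B:=\left(\int\Phi^2q\right)^{1/2}.
$$

*Proof.* In this case $u=f_\Phi$ on $\mathcal D$, so Lemma 2.1 applies with $\delta=0$. ∎

### 2.3. Examples

In the Black–Scholes model, each log-return is Gaussian with mean $-s^2/2$ and standard deviation $s:=\sigma\sqrt T$. We take $q=\sup_{x\in\mathcal D}g_x$. This function has Gaussian tails, so $B$ is finite for Puts and Calls.

*Put option.* Consider the setting of [9, Section 4.3], with strike $1$, $s=0.2$ and spot in $[0.8,1.2]$. In the untranslated coordinates, put $y_0:=\log0.8-s^2/2$. Then $q$ is a Gaussian density to the left of $y_0$ and is constant on $[y_0,0]$. Hence
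$$
B^2=\frac12-1.6\,\mathcal N(-s)+0.64\,e^{s^2}\mathcal N(-2s)+\frac1{s\sqrt{2\pi}}\int_{y_0}^0(1-e^y)^2dy\approx0.0643,
$$
and $B\approx0.254$. The constant in [9] is $0.628$, and the exact Fourier norm of their truncated price is $0.421$. At their hardware size $n=8$, the noiseless bound drops from $0.222$ to $0.090$. It is now below the error $0.103$ of the zero predictor on their $100$ test points.

*Bounded payoffs.* For $d$ i.i.d. assets and $|\Phi|\le1$,
$$
B^2\le\int q=\left(1+\frac{\ell}{s\sqrt{2\pi}}\right)^d .
$$
This integral is the Wills functional of a rescaled cube [15]. A smaller $q$, which dominates only most of each $g_x$, leads to the optimal size.

## 3. Approximation and channel coding

### 3.1. Background on decoding and general circuits

Suppose that one of $M$ equally likely points $x^1,\dots,x^M\in\mathcal D$ is selected and $x^i+L$ is observed. A decoder is a family of disjoint measurable sets $A_1,\dots,A_M$. It succeeds with probability $\frac1M\sum_i\mathbb P(x^i+L\in A_i)$. Maximum likelihood is optimal, so the best success probability is
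$$
\mathsf S(M):=\max_{x^1,\dots,x^M\in\mathcal D}\frac1M\int\max_{i\le M}g_{x^i}(y)\,dy .
$$
The maximum exists because translation is continuous in $L^1$. Deleting the point that is decoded least reliably shows that $\mathsf S$ is non-increasing.

For $J\in\mathbb N$, let
$$
\mathcal D_J:=\frac\ell J\{0,\dots,J\}^d,\qquad\omega(J):=\sup_{\|z\|_\infty\le\ell/J}\frac12\|g_z-g\|_{L^1}.
$$
Note that $\omega(J)\to0$ as $J\to\infty$.

**Definition 3.1.** A *general circuit with $G$ gates* acts on $2G$ qubits, all initially in the state $|0\rangle$. Each gate is either an arbitrary two-qubit quantum channel independent of $x$, or a rotation $\mathrm R_z(a\cdot x)$ with arbitrary $a\in\mathbb R^d$. The output is any real multiple of the exact expectation of $Z$ on the first qubit. We denote the set of such outputs by $\mathcal C_G$, and put
$$
\mathcal E^*_G:=\sup_{|\Phi|\le1}\sup_\mu\inf_{h\in\mathcal C_G}\|f_\Phi-h\|_{L^2(\mu)} .
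$$

This model includes data re-uploading, resets and gate-level noise. The decomposition into uniformly controlled rotations [9, Section 4.1] shows that $f^R_{n,\theta}\in\mathcal C_G$ with $G=O(n)$.

### 3.2. Correlation with random signs

Fix $x^1,\dots,x^M\in\mathcal D_J$, not necessarily distinct, and let $\zeta_1,\dots,\zeta_M$ be independent uniform signs. Write $[v]:=\max\{-1,\min\{1,v\}\}$. For a family $\mathcal H$ of functions, set
$$
\mathfrak R(\mathcal H):=\mathbb E\sup_{h\in\mathcal H}\frac1M\sum_{i=1}^M\zeta_i[h(x^i)] .
$$
Let $\mathcal H_n$ consist of all sums $\sum_{k\le n}c_k\cos(b_k+a_k\cdot x)$, with no bound on the coefficients or frequencies.

We use Warren's theorem [23] in the form given in [6]: *if $M\ge p$, then $M$ polynomials of degree at most $\Delta$ in $p$ real variables have at most $(8e\Delta M/p)^p$ sign patterns in $\{-1,0,1\}^M$.* If $M<p$, the trivial bound $3^p$ holds. This counting method has been applied to ridge functions in [14] and to quantum circuits in [3].

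**Lemma 3.2.** *We have*
$$
\mathfrak R(\mathcal H_n)\le\sqrt{\frac{4n(d+1)\log(11JM)}M},\qquad
\mathfrak R(\mathcal C_G)\le23\sqrt{\frac{dG\log(3GJM)}M}.
$$

*Proof.* Suppose that, for each $t\in[-1,1]$, the vector $(\operatorname{sgn}(h(x^i)-t))_{i\le M}$ takes at most $Q$ values as $h$ ranges over $\mathcal H$. Since $[v]=\frac12\int_{-1}^1\operatorname{sgn}(v-t)\,dt$, the maximal inequality for $Q$ sub-Gaussian variables gives
$$
\mathfrak R(\mathcal H)\le\sqrt{2\log(Q)/M}.\tag{2}
$$

For $x\in\mathcal D_J$, the number $e^{\mathrm ia\cdot x}$ is a monomial of degree at most $dJ$ in the $d$ complex variables $e^{\mathrm ia_j\ell/J}$. Thus, for $h\in\mathcal H_n$, each $h(x^i)$ is a fixed polynomial of degree at most $(d+1)J$ in $p=2n(d+1)$ real variables. These are the real and imaginary parts of the above variables and of $c_ke^{\mathrm ib_k}$, for each $k$. As $4e<11$, we may take $Q=(11JM)^p$ in (2).

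For general circuits, the types and positions of the gates can be chosen in at most $(3G)^{2G}$ ways. Fix one choice. In the Pauli basis, a two-qubit channel is a real $16\times16$ matrix. An encoding gate has entries $0$, $1$, $\cos(a\cdot x)$ and $\pm\sin(a\cdot x)$. Hence $h(x^i)$ is a polynomial of degree at most $GdJ+1\le2GdJ$ in $p=257dG$ real variables, some possibly unused. We may therefore take
$$
\log Q=2G\log(3G)+257dG\log(3JM)\le259dG\log(3GJM),
$$
and (2) concludes, since $518<23^2$. ∎

**Lemma 3.3.** *For each $\zeta\in\{\pm1\}^M$, let $\Phi_\zeta$ be a payoff bounded by one, with expectation function $f_\zeta$. Put $\Gamma:=\mathbb E\frac1M\sum_i\zeta_if_\zeta(x^i)$. Then*
$$
\max_\zeta\mathcal E(f_\zeta)\ge\Gamma-\sqrt{\frac{20(d+1)m\log(11JM)}M}
\qquad\text{and}\qquad
\mathcal E_G^*\ge\Gamma-\mathfrak R(\mathcal C_G).
$$

*Proof.* Take $\mu=\frac1M\sum_i\delta_{x^i}$. Since $|f_\zeta|\le1$, every function $h$ satisfies
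$$
\|f_\zeta-h\|_{L^2(\mu)}\ge\|f_\zeta-[h]\|_{L^1(\mu)}\ge\frac1M\sum_i\zeta_i\big(f_\zeta(x^i)-[h(x^i)]\big).\tag{3}
$$
Take the infimum over $h\in\mathcal C_G$ and average over $\zeta$. This proves the second claim. With $\mathcal H_n$ in place of $\mathcal C_G$, it proves the first claim when $m=n$, because $\operatorname{err}_\mu\ge\|f_\zeta-h\|_{L^2(\mu)}$.

Now let $m=\bar\alpha^2N$. The choice $R=0$ has error at most one, so we need only consider parameters with $\operatorname{err}_\mu\le1$. For these, $\|h\|_{L^2(\mu)}\le2$, and (1) gives
$$
R^2\le N+4\le5N.\tag{4}
$$
Thus $h$ is $\sqrt{5m}$ times an average of elements of $\mathcal H_1$ with values in $[-1,1]$. Inequality (3) also holds with $h$ in place of $[h]$. Taking the infimum and averaging gives the lower bound $\Gamma-\sqrt{5m}\,\mathfrak R(\mathcal H_1)$, and Lemma 3.2 concludes. ∎

### 3.3. The two-sided bound

**Theorem 3.4 (Approximation error and decoding probability).** *Let $L$ have a density on $\mathbb R^d$. For all $M,J\in\mathbb N$,*
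$$
\mathsf S(M)-\omega(J)-\sqrt{\frac{20(d+1)m\log(11JM)}M}\ \le\ \mathcal E^*\ \le\ \mathsf S(M)+\sqrt{\frac{2M}m}.\tag{5}
$$
*Moreover, for all $G\in\mathbb N$,*
$$
\mathcal E_G^*\ge\mathsf S(M)-\omega(J)-23\sqrt{\frac{dG\log(3GJM)}M}.\tag{6}
$$

*Proof.* Let $x^1,\dots,x^M$ attain $\mathsf S(M)$, with maximum-likelihood sets $A_1,\dots,A_M$.

For the upper bound, put $q:=\max_ig_{x^i}$, so that $\int q=M\mathsf S(M)\le M$. Adding any $x\in\mathcal D$ to the list of points gives
$$
\int(g_x-q)_+=\int\max\{g_x,q\}-\int q\le(M+1)\mathsf S(M+1)-M\mathsf S(M)\le\mathsf S(M).
$$
If $|\Phi|\le1$, the functions in Proposition 2.2 therefore satisfy $|f_\Phi-u|\le\mathsf S(M)$ on $\mathcal D$ and $\|v\|_{L^1}\le\sqrt M$. Lemma 2.1 yields the upper bound.

For the lower bounds, move each $x^i$ to a nearest point of $\mathcal D_J$ and keep the sets $A_i$. Each probability $\mathbb P(x^i+L\in A_i)$ changes by at most $\omega(J)$. Put $\Phi_\zeta:=\sum_i\zeta_i\mathbf 1_{A_i}$. By independence of the signs,
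$$
\Gamma=\frac1M\sum_i\mathbb P(x^i+L\in A_i)\ge\mathsf S(M)-\omega(J),
$$
and Lemma 3.3 applies. ∎

**Remark 3.5.** Cutting a channel density at a reference function is standard in channel resolvability [11], and the gain from adding one codeword is central to [1]. Proposition 2.2 is what turns these ideas into a Fourier estimate. Theorem 3.4 allows arbitrary dependence between the assets.

## 4. Exponential Lévy models in high dimension

### 4.1. Capacity and dispersion

**Assumption 4.1.** The coordinates $L_1,\dots,L_d$ are i.i.d. Their common law is infinitely divisible, does not depend on $d$, and has an almost everywhere positive density $\varphi$. There exist $c,\kappa>0$ such that, for all $|z|\le\ell$,
$$
\mathbb E\left[\left(\log\frac{\varphi(L_1)}{\varphi(L_1+z)}\right)_+^3\right]\le c,\qquad\|\varphi(\cdot+z)-\varphi\|_{L^1}\le c|z|^\kappa .
$$

**Remark 4.2.** The assumption holds for every Lévy model with a Gaussian component, say of variance $s^2>0$. Indeed, Cauchy–Schwarz in the convolution defining $\varphi$ gives $\int\varphi(y)^2/\varphi(y+z)\,dy\le e^{z^2/s^2}$, and convolution contracts $L^1$-distances.

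It also holds in the Variance Gamma model [13] at every maturity. Up to a shift, the density is a multiple of $e^{ay}|y|^{\tau-1/2}K_{\tau-1/2}(by\operatorname{sgn}y)$, where $\tau>0$, $b>|a|$ and $K$ is the modified Bessel function. This density has exponential tails, lies in $L^p$ for some $p>1$, and satisfies $|\log\varphi(y)|=O(1+|y|+|\log|y||)$. Hölder's inequality gives the first condition. The second holds with $\kappa=\min\{1,\tau\}$, because the law is that of a difference of two independent Gamma variables of shape $\tau$.

For a probability measure $P$ on $[0,\ell]$, put
$$
q_P:=P*\varphi,\qquad\imath_P(x,y):=\log\frac{\varphi(y-x)}{q_P(y)}.
$$
Let $D_P(x)$ and $V_P(x)$ be the mean and variance of $\imath_P(x,x+L_1)$. The mutual information and the capacity are
$$
I(P):=\int D_P\,dP,\qquad C:=\sup_PI(P).
$$

The next proposition is Strassen's normal approximation [22, 16] for this channel. We include the argument, which follows classical lines [12, 19], to cover the generality of Assumption 4.1.

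**Proposition 4.3.** *Under Assumption 4.1, $I$ has a unique maximiser $P_*$. Both $C$ and the dispersion $V:=\int V_{P_*}dP_*$ lie in $(0,\infty)$. For each $t\in\mathbb R$, with $M_t:=\lceil\exp(dC+t\sqrt{dV})\rceil$,*
$$
\lim_{d\to\infty}\mathsf S(M_t)=\mathcal N(-t).
$$

*Proof. Step 1: moments and continuity.* The variable $\imath:=\imath_P(x,x+L_1)$ satisfies $\mathbb E[e^{-\imath}]=1$. Jensen's inequality gives
$$
\imath\le\int\log\frac{\varphi(L_1)}{\varphi(L_1+x-x')}\,P(dx').
$$
Hence $\mathbb E|\imath|^3$ is bounded uniformly in $(x,P)$.

Give the probability measures on $[0,\ell]$ the weak topology, in which they form a compact set. By continuity of translation, the map $(x,P)\mapsto q_P(x+\cdot)$ is continuous into $L^1$. Thus $\imath$ is continuous in probability as a function of $(x,P)$. By uniform integrability, $D_P(x)$ and $V_P(x)$ are jointly continuous. In particular, $I$ is continuous and has a maximiser $P_*$.

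*Step 2: the maximiser.* With $\mathrm{KL}$ denoting relative entropy, we have
$$
\int D_{P'}\,dP=I(P)+\mathrm{KL}(q_P\|q_{P'}).\tag{7}
$$
For $P_\eta:=(1-\eta)P_*+\eta\delta_x$, this gives $C\ge I(P_\eta)\ge(1-\eta)C+\eta D_{P_\eta}(x)$. Letting $\eta\downarrow0$ yields $D_{P_*}\le C$ on $[0,\ell]$. Equality then holds $P_*$-almost surely.

If $I(P)=C$, then (7) with $P'=P_*$ forces $q_P=q_{P_*}$. The characteristic function of an infinitely divisible law has no zeros [18, Lemma 7.5], so $P=P_*$. Distinct translates of $\varphi$ differ, so $C>0$. Finally, $V_{P_*}(x)=0$ would imply $\varphi(\cdot-x)=q_{P_*}$ almost everywhere, and hence $D_{P_*}(x)=0$. Therefore $V>0$.

*Step 3: lower bound.* Write $M=M_t$ and draw the points $X^i$ independently from $P_*^{\otimes d}$. Decode $y$ as $i$ if $i$ is the only index with $\sum_j\imath_{P_*}(X^i_j,y_j)>\log(dM)$. By Markov's inequality, each wrong index passes this test with probability at most $1/(dM)$. For the correct index, the summands are i.i.d. with mean $C$ and variance $V$. The central limit theorem gives $\liminf\mathsf S(M)\ge\mathcal N(-t)$.

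*Step 4: upper bound.* Fix $\delta\in(0,V)$ and consider the compact set
$$
\mathcal K:=\left\{P:\left|\int V_{P_*}dP-V\right|\ge\delta\right\}.
$$
It does not contain $P_*$, so $I\le C-2\eta$ on $\mathcal K$ for some $\eta>0$. The open sets $\{P:\int D_{P'}dP<C-\eta\}$, for $P'\in\mathcal K$, cover $\mathcal K$. Choose a finite subcover, indexed by $P_1,\dots,P_r$, and put
$$
P_0:=P_*,\qquad q:=\frac Md\sum_{k=0}^rq_{P_k}^{\otimes d}.
$$
From $\max_ig_{x^i}\le q+\sum_ig_{x^i}\mathbf 1_{\{g_{x^i}>q\}}$, we obtain
$$
\mathsf S(M)\le\frac{r+1}d+\sup_{x\in\mathcal D}\min_{0\le k\le r}\mathbb P\left(\sum_{j=1}^d\imath_{P_k}(x_j,x_j+L_j)>\log\frac Md\right).
$$
If the empirical measure of $x_1,\dots,x_d$ lies in $\mathcal K$, one of these sums has mean at most $d(C-\eta)$. Chebyshev's inequality bounds the corresponding probability by $O(1/d)$.

Otherwise, the sum with $k=0$ has mean at most $dC$ and variance $dv$ with $|v-V|<\delta$. The Berry–Esseen theorem bounds the probability by $\mathcal N(-t\sqrt{V/v})+o(1)$. Both estimates are uniform in $x$ by Step 1. Let $d\to\infty$ and then $\delta\downarrow0$. ∎

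### 4.2. The threshold

**Theorem 4.4 (Capacity threshold).** *Under Assumption 4.1, let $n$, $N$ and $\bar\alpha$ depend arbitrarily on $d$. Then, as $d\to\infty$,*
$$
\mathcal E^*=\mathcal N\left(\frac{dC-\log m}{\sqrt{dV}}\right)+o(1).
$$

*Proof.* Passing to subsequences, we may assume that $(\log m-dC)/\sqrt{dV}\to t\in[-\infty,\infty]$.

For real $t'<t$, we have $M_{t'}/m\to0$. The upper bound in (5) and Proposition 4.3 give $\limsup\mathcal E^*\le\mathcal N(-t')$.

For real $t'>t$, take $J=\lceil d^{2/\kappa}\rceil$. Shifting one coordinate at a time gives $\omega(J)\le cd(\ell/J)^\kappa\to0$. The ratio $m/M_{t'}$ decays exponentially in $\sqrt d$, while $(d+1)\log(11JM_{t'})=O(d^2)$. The lower bound in (5) thus gives $\liminf\mathcal E^*\ge\mathcal N(-t')$.

Let $t'\to t$, and use $0\le\mathcal E^*\le1$ when $t$ is infinite. ∎

**Corollary 4.5 (Optimal resources).** *Under Assumption 4.1, fix $\varepsilon\in(0,1)$ and put*
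$$
\Lambda_d:=dC+\sqrt{dV}\,\mathcal N^{-1}(1-\varepsilon).
$$

1. *For fixed $\bar\alpha$, the least number of qubits and the least number of shots compatible with $\mathcal E^*\le\varepsilon$ satisfy*
$$
\mathfrak n=\frac{\Lambda_d}{\log2}+o(\sqrt d),\qquad N=\bar\alpha^{-2}e^{\Lambda_d+o(\sqrt d)}.
$$
*These asymptotic values can be attained simultaneously.*
2. *The least $G$ with $\mathcal E^*_G\le\varepsilon$ satisfies $\log G=\Lambda_d+o(\sqrt d)$.*
3. *Suppose instead that $\bar\alpha=(1-\lambda)^{N_{\mathrm U}}$, with $\lambda\in(0,1)$ fixed and $N_{\mathrm U}$ between two positive multiples of $n$. Then the least number of shots satisfies $\log\log N=\Lambda_d+o(\sqrt d)$.*

*Proof.* Part 1 follows from Theorem 4.4, since rounding $n$ to a power of two changes $\log n$ by at most $\log2$.

The upper bound in part 2 follows from part 1, since $f^R_{n,\theta}$ needs $O(n)$ gates. For the lower bound, suppose that $\log G\le dC+t\sqrt{dV}$ with $t<\mathcal N^{-1}(1-\varepsilon)$. Apply (6) with $J$ as above and $M=M_{t'}$, where $t<t'<\mathcal N^{-1}(1-\varepsilon)$. This gives $\liminf\mathcal E^*_G\ge\mathcal N(-t')>\varepsilon$.

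In part 3, Theorem 4.4 forces $n\ge e^{\Lambda_d-o(\sqrt d)}$ and $N\ge\bar\alpha^{-2}$ for large $d$. It also shows that $N=\lceil n\bar\alpha^{-2}\rceil$ suffices for some $n=e^{\Lambda_d+o(\sqrt d)}$. The claim follows because $\log\bar\alpha^{-2}$ is of order $n$. ∎

Part 2 says that no general circuit improves on the architecture of [8] in either term of $\Lambda_d$. The contraction in part 3 is the one found in [9, Section 3.6] for gate-level depolarising noise. In that model, the number of shots is doubly exponential in $d$.

**Remark 4.6.** In the Black–Scholes model, $C$ is the capacity of the Gaussian channel with amplitude constraint $A=\ell/(2\sigma\sqrt T)$, studied by Smith [21]. The parameters of [9] give $A\approx1.014$. In this range the optimal input has two atoms, and numerically $C/\log2\approx0.49$. The required number of blocks thus roughly doubles with every two assets.

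## 5. Basket payoffs in the Black–Scholes model

The payoffs in the proof of Theorem 3.4 are arbitrary sign patterns. We now find hard payoffs with more structure. Throughout this section, the assets are i.i.d. Black–Scholes.

A *basket event* is a set $\{y:w\cdot y>K\}$, where $w$ has positive entries summing to one. It expresses that a geometric basket ends above the strike $e^K$. A *basket digital* pays $+1$ if at least one of finitely many basket events occurs, and $-1$ otherwise. It is non-decreasing in every asset.

**Lemma 5.1.** *Let $0<\rho<C$. There exist $J\in\mathbb N$ and $\eta>0$ with the following property. For all large $d$ and $M=\lceil e^{\rho d}\rceil$, there are points $x^1,\dots,x^M\in\mathcal D_J$ and basket digitals $\Phi_\zeta$, each with at most $M$ events, such that*
$$
\frac1M\sum_i\zeta_if_{\Phi_\zeta}(x^i)\ge1-2e^{-\eta d}\qquad\text{for all }\zeta\in\{\pm1\}^M.
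$$

*Proof.* By continuity of $I$, there are $J$ and a law $P$ on $\{\ell/J,2\ell/J,\dots,\ell\}$ with $3\delta:=I(P)-\rho>0$. Define
$$
W_x(y):=\sum_j\log\frac{\varphi(y_j-x_j)}{\varphi(y_j)},\qquad
U(y):=\sum_j\log\frac{q_P(y_j)}{\varphi(y_j)},\qquad
\beta:=\mathrm{KL}(q_P\|\varphi).
$$
Since $\varphi$ is Gaussian, $W_x$ is affine with gradient $x/s^2$. If $x$ has positive entries, then
$$
H_x:=\{W_x>d(I(P)+\beta-\delta)\}
$$
is a basket event.

Draw $X^1,\dots,X^M$ independently from $P^{\otimes d}$, and put $Y=X^i+L$. Both $W_{X^i}(Y)$ and $U(Y)$ are sums of i.i.d. variables, with respective means $I(P)+\beta$ and $\beta$. The summands are $O(1+|L_j|)$ and so have all exponential moments. By Chernoff's bound, $Y\in H_{X^i}$ and $U(Y)\le d(\beta+\delta)$ outside an event of exponentially small probability.

For $k\ne i$, we have $\mathbb E[e^{W_{X^k}(Y)}\mid Y]=e^{U(Y)}$. When $U(Y)\le d(\beta+\delta)$, Markov's inequality therefore gives
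$$
\mathbb P(Y\in H_{X^k}\mid Y)\le e^{-d(I(P)-2\delta)}=e^{-d(\rho+\delta)}.
$$
Take a union bound over $k$ and average over $i$. For some $\eta>0$ and all large $d$, there is then a realisation for which the sets $A_i:=H_{x^i}\setminus\bigcup_{k\ne i}H_{x^k}$ satisfy
$$
\frac1M\sum_i\mathbb P(x^i+L\in A_i)\ge1-e^{-\eta d}.
$$
Let $\Phi_\zeta$ be the digital built from the events $H_{x^i}$ with $\zeta_i=1$. It equals $\zeta_i$ on $A_i$, which proves the claim. ∎

**Theorem 5.2 (Hard basket payoffs).** *For i.i.d. Black–Scholes assets, fix $0<\rho<C$, and let $n$, $N$ and $\bar\alpha$ depend on $d$.*

1. *If $m\le e^{\rho d}$, there are basket digitals $\Phi_d$ with $\mathcal E(f_{\Phi_d})\to1$.*
2. *There are payoffs $\Phi_d$ with $\mathcal E(f_{\Phi_d})\to1$ whenever $\bar\alpha^2N\le e^{\rho d}$, whatever the value of $n$. Each $\Phi_d$ is a product of basket digitals on disjoint groups of assets, with $d^{O(1)}$ basket events in total. The exponent depends on $\rho$, $\ell$ and $s$.*

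*Proof.* Choose $\rho<\rho_1<\rho_2<C$, and let $J$ and $\eta$ be given by Lemma 5.1 for $\rho_2$. Part 1 follows from Lemma 3.3, since $\Gamma\to1$ and $m/M$ is exponentially small.

For part 2, apply Lemma 5.1 in dimension $k:=\lceil2\eta^{-1}\log d\rceil$, so that $M=\lceil e^{\rho_2k}\rceil=d^{O(1)}$. Use Lemma 3.2 for $\mathcal H_1$ in dimension $k$. For large $d$, it provides signs $\zeta$ such that the signed measure $\psi:=\frac1M\sum_i\zeta_i\delta_{x^i}$ satisfies
$$
\sup_{a\in\mathbb R^k}\left|\int e^{\mathrm ia\cdot x}\,\psi(dx)\right|\le\sqrt{\frac{4(k+1)\log(11JM)}M}\le e^{-\rho_1k/2}.\tag{8}
$$
Form $r:=\lfloor d/k\rfloor$ groups of $k$ assets, and let $\Phi_d$ be the product of one copy of $\Phi_\zeta$ per group. It involves at most $dM$ events. With the unused coordinates set to zero, put
$$
\Psi:=\psi^{\otimes r},\qquad\mu:=\Big(\frac1M\sum_i\delta_{x^i}\Big)^{\otimes r},
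$$
so that $|\Psi|\le\mu$. Independence of the groups gives
$$
\int f_{\Phi_d}\,d\Psi\ge(1-2e^{-\eta k})^r\ge1-\frac2d .
$$
Every function $e^{\mathrm ia\cdot x}$ also factorises over the groups. Hence, for parameters with $\operatorname{err}_\mu\le1$, (4) and (8) yield
$$
\left|\int h\,d\Psi\right|\le\bar\alpha R\,e^{-\rho_1kr/2}\le\sqrt5\,e^{(\rho d-\rho_1(d-k))/2}\longrightarrow0 .
$$
Since $\operatorname{err}_\mu\ge\int(f_{\Phi_d}-h)\,d\Psi$, the claim follows. ∎

**Remark 5.3.** The payoffs in part 2 can be evaluated with $d^{O(1)}$ arithmetic operations and comparisons. Classical Monte Carlo prices them at any given spot, to root-mean-square accuracy $\varepsilon$, with $\lceil\varepsilon^{-2}\rceil$ samples. With $e^{\rho d}$ shots and any number of blocks, the worst-case error of the QNN is asymptotically that of the zero predictor.

## 6. Conclusion and outlook

For bounded payoffs and arbitrary input distributions on a cube, the error of the noisy QNN of [9] is controlled from both sides by a classical decoding problem. For i.i.d. assets satisfying Assumption 4.1, each asset costs $C/\log2$ qubits to first order. The corresponding gate count is optimal among general circuits up to a factor $e^{o(\sqrt d)}$. The constants of [9] can thus be improved, but an exponential dependence on the dimension remains for this class of payoffs.

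Two questions are left open. Theorem 4.4 does not give the exact rate at which the error decays once $\log m$ exceeds $dC$ by a multiple of $d$. We also do not know whether payoffs of polynomial size can force $e^{\rho d}$ blocks, for every $\rho<C$, when shots are unlimited.
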